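# Penalized Regression, Standard Errors, and a Finite-Sample Wilks Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kyung, Gill, Ghosh and Casella (2010) pointed out that no generally valid standard error is available for the lasso. We provide one. For least squares with a convex penalty and normal errors, consider the profile penalized likelihood ratio for $k$ linear combinations of the coefficients, evaluated at the expectation of their estimator. We prove that it is dominated by $\chi^2_k$ in increasing convex order, and that its 95% point exceeds that of $\chi^2_k$ by less than 0.19. This holds for every sample size, number of predictors, design matrix and mean vector. It covers the ordinary, group and fused lassos and the elastic net, as well as posterior means under all log-concave priors. The resulting standard errors remain valid for coefficients estimated as zero, and never exceed those of least squares. In contrast, the posterior standard deviation of the Bayesian lasso can understate the variability of the lasso estimate by an arbitrary factor. We also treat data-dependent tuning, unknown variance and nonnormal errors.

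**Keywords:** Lasso, Profile Likelihood, Convex Order, Localization, Log-Concave Priors

## 1 Introduction

A standard error describes how far an estimate is likely to be from its own expectation. For least squares it comes from a formula that is correct for every design, whether or not the linear model holds. For the lasso of Tibshirani (1996) there has been no counterpart. Kyung *et al.* (2010) reviewed the candidates, found none of them adequate, and turned to hierarchical Bayesian models. Here we return to their question.

We observe

$$y\sim N_n(\eta,V),\qquad V\preceq\sigma^2I, \tag{1}$$

where $\eta$ is arbitrary and, until Section 5.2, $\sigma$ is known. The usual case is $\eta=X\beta$ and $V=\sigma^2I$. For a fixed $n\times p$ matrix $X$ and a penalty $h$, put

$$S_y(\beta)=\|y-X\beta\|^2+h(\beta),\qquad M(y)=\min_\beta S_y(\beta), \tag{2}$$

and let $\hat\beta=\hat\beta(y)$ be any Borel choice of minimizer. We call $h:\mathbb R^p\to(-\infty,\infty]$ a *convex penalty* if it is convex, lower semicontinuous and not identically infinite, and if $S_0(\beta)\to\infty$ as $\|\beta\|\to\infty$. The last condition only says that the minimizers form a nonempty bounded set. The four penalties of Kyung *et al.* (2010) qualify for every $X$. Convex constraints and an unpenalized intercept are also allowed.

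### 1.1 Inference for Penalized Regression

Much of the progress since 2010 has come from changing the estimator or the target. The debiased lasso (Zhang and Zhang 2014) gives asymptotic intervals under sparsity and design conditions. Bellec and Zhang (2023) and Celentano *et al.* (2023) allow $p$ proportional to $n$ when the design is Gaussian. Lee *et al.* (2016) give exact intervals for least squares coefficients in the selected model. Ewald and Schneider (2018) build confidence sets around the lasso when $X$ has full column rank, and Harris and Breheny (2025) aim at coverage averaged over the coefficients. None of these measures the sampling error of the lasso itself for an arbitrary design and mean.

### 1.2 Likelihood Ratios

For a $k\times p$ matrix $A$, the profile penalized likelihood ratio statistic is

$$\Lambda_y(\theta)=\frac1{\sigma^2}\Big\{\min_{\beta:\,A\beta=\theta}S_y(\beta)-M(y)\Big\},\qquad\theta\in\mathbb R^k, \tag{3}$$

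with $\min\emptyset=\infty$. In a regular unpenalized model, Wilks' theorem gives it a $\chi^2_k$ distribution at the true value. Existing nonasymptotic versions involve the complexity or effective dimension of the whole model (Boucheron and Massart 2011; Spokoiny 2017), or give normal approximations when the degrees of freedom are large (Han *et al.* 2022).

A bound free of the dimension was long conjectured for nonnegative least squares. The Burrus conjecture (see Rust and Burrus 1972) asserted that, for $k=1$, the statistic (3) at the true value is stochastically smaller than $\chi^2_1$ for every design. Batlle *et al.* (2023) disproved it.

### 1.3 Summary

We show that a dimension-free bound does hold, for every convex penalty and every $k$, when (3) is evaluated at $AE\hat\beta$. This is the center to which a standard error refers. Section 2 shows how the existing standard errors fail, and Section 3 gives the main theorem and the standard errors that it yields. Section 4 applies the theorem to the Bayesian lassos, and Section 5 relaxes the assumptions. Section 6 is a discussion, and the proofs are in the Appendix.

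## 2 Existing Standard Errors

The sandwich formula of Fan and Li (2001) reports no variability for a coefficient estimated as zero. The bootstrap is inconsistent at a zero coefficient (Knight and Fu 2000; Kyung *et al.* 2010, Proposition 2.1). Chatterjee and Lahiri (2011) restore pointwise consistency for fixed $p$, but uniformly consistent estimation of the distribution is impossible (Leeb and Pötscher 2006). It is therefore natural to ask for a conservative error bar whose level holds uniformly.

Kyung *et al.* (2010) suggested that, since the lasso is the mode of the Bayesian lasso posterior (Park and Casella 2008), the spread of that posterior can measure its variability. For general designs none of these three proposals can be repaired by a constant factor.

**Proposition 2.1.** *Fix $c,\epsilon>0$. There are lasso problems with columns of unit length and $y\sim N(X\beta,I)$ in which $P(|\hat\beta_1-E\hat\beta_1|\le cs)$ is*

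*(a) less than $1/2+\epsilon$, when $s$ is the sandwich standard error or the bootstrap standard error from $N(X\hat\beta,I)$;*

*(b) less than $\epsilon$, when $s$ is the posterior standard deviation of $\beta_1$ under the corresponding Laplace prior.*

Proof: See Appendix 5.

## 3 A Wilks Theorem for Convex Penalties

Let $W$ be standard normal, and let $z_\alpha$ and $\chi^2_{k,\alpha}$ denote upper $\alpha$ points. For $0<\alpha<1/2$, define $t_\alpha$ by $E(W\mid W>t_\alpha)=z_\alpha$, and set

$$\delta_\alpha=\mathrm{Var}(W\mid W>t_\alpha)=1-z_\alpha(z_\alpha-t_\alpha). \tag{4}$$

Then $\delta_{0.10}<0.24$, $\delta_{0.05}<0.183$ and $\delta_{0.01}<0.12$, and $\delta_\alpha\to0$ as $\alpha\to0$.

**Theorem 3.1.** *Assume (1). For every $X$, every convex penalty $h$ and every $k\times p$ matrix $A$, the expectation $\bar\theta=AE\hat\beta$ exists, and*

*(a) $E\phi\{\Lambda_y(\bar\theta)\}\le E\phi(\chi^2_k)$ for every nondecreasing convex function $\phi$;*

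*(b) $P\{\Lambda_y(\bar\theta)\le\chi^2_{k,\alpha}+\delta_\alpha\}\ge1-\alpha$ for every $0<\alpha<1/2$.*

Proof: See Appendices 1–4.

Thus the convex set

$$\big\{A\beta:\ S_y(\beta)\le M(y)+\sigma^2(\chi^2_{k,\alpha}+\delta_\alpha)\big\} \tag{5}$$

is a $1-\alpha$ confidence region for $AE\hat\beta$. For one coefficient or one prediction it is an interval whose endpoints solve two convex programs. At the 95% level it is the usual profile interval with $1.96$ replaced by $2.01$. For a group of $k$ coefficients it uses $k$ degrees of freedom, however many other predictors compete for selection.

Part (a) is an equality for ordinary least squares with $V=\sigma^2I$ and $\operatorname{rank}A=k$. In part (b) some positive correction is necessary. To see this, take $n=p=1$, $X=V=\sigma=1$ and $h=2|\beta|$. For large $\eta$, the event $\Lambda_y(\bar\theta)\le\chi^2_{1,\alpha}$ is the event $|y-1-\bar\theta|\le z_{\alpha/2}$. Its probability is below $1-\alpha$, because $\bar\theta>\eta-1$.

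When $h$ encodes the constraint $\beta\ge0$, the theorem identifies what is true in the Burrus conjecture. Apart from $\delta_\alpha$, the conjecture can fail only through the bias of the constrained estimator.

The proof writes (1) as a mixture of $k$-dimensional normal distributions, under which $A\hat\beta$ has essentially the same mean $\bar\theta$. This step is modeled on the needle decomposition of Eldan *et al.* (2022) and the low-rank Gaussian decomposition of Klartag (2018), although we use an extremal argument in place of stochastic calculus. On each component, $\Lambda_y$ is bounded by a smooth convex function whose gradient has mean zero. We then prove that such functions are dominated by $\chi^2_k$. The closest geometric result is the waist theorem of Gromov (2003). Together with (9) below it would give a chi-square bound at some unspecified point depending on $A$. Theorem 3.1 locates the center, and the same center $E\hat\beta$ serves for every $A$.

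### 3.1 Profile Standard Errors

For a linear combination $a^\top\hat\beta$, define

$$\hat s=\max\big\{|a^\top(\beta-\hat\beta)|:\ S_y(\beta)\le M(y)+\sigma^2\big\}. \tag{6}$$

For least squares this is the classical standard error. For the lasso $h=\lambda\|\beta\|_1$ with orthonormal columns, a selected coefficient has $\hat s=\sigma$. A coefficient estimated as zero has

$$\hat s=(\sigma^2+\Delta^2)^{1/2}-\Delta,\qquad\Delta=\lambda/2-|X_j^\top y|,$$

which is close to $\sigma$ if the variable was nearly selected and small if it was far from selection. In general, $\hat s$ gives an upper confidence bound for the true standard deviation, and it remains short in high dimensions.

**Proposition 3.2.** *Assume (1).*

*(a) With probability at least $1-\alpha$, $\ \mathrm{sd}(a^\top\hat\beta)\le\{4+2\log(1/\alpha)\}\hat s$.*

*(b) If $a$ is in the row space of $X$, then $\hat s^2\le\sigma^2a^\top(X^\top X)^+a$.*

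*(c) For the lasso with $\|X_j\|^2\le n$ for all $j$, let $T=\{j:|X_j^\top(y-X\hat\beta)|>\lambda/4\}$. If $X_T$ has full column rank, the standard error $\hat s_j$ of $\hat\beta_j$ satisfies*

$$\hat s_j\le\sigma\{(X_T^\top X_T)^{-1}\}_{jj}^{1/2}\Big(1+\frac{2\sigma\sqrt n}{\lambda}\Big)\quad(j\in T),\qquad\hat s_j\le\frac{2\sigma^2}{\lambda}\quad(j\notin T).$$

Proof: See Appendix 6.

With the customary $\lambda\asymp\sigma\sqrt{n\log p}$, the factor in parentheses tends to one as $p\to\infty$. The standard errors are then essentially no larger than those of least squares on the variables in $T$, even if $p\gg n$.

## 4 The Bayesian Lassos

Given their hyperparameters, all the priors of Kyung *et al.* (2010) are log-concave. In denoising problems, posterior means are known to be penalized least squares estimators (Gribonval 2011), with a convex penalty under log-concavity (Louchet and Moisan 2013; Darbon and Langlois 2021). The same holds in regression, so Theorem 3.1 applies.

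**Proposition 4.1.** *Form the posterior from a log-concave prior density and the working model $N(X\beta,\sigma_0^2I)$.*

*(a) The posterior mean is the estimator $\hat\beta$ of (2) for some convex penalty.*

*(b) If (1) holds and $\sigma_0=\sigma$, both conclusions of Theorem 3.1 hold for this $\hat\beta$ with $\Lambda_y$ replaced by*

$$\Lambda^B_y(\theta)=2\sup_{w\in\mathbb R^k}\big\{w^\top\theta-\log E(e^{w^\top A\beta}\mid y)\big\}.$$

*(c) In the setting of (b), with probability at least 0.95, the posterior mean of $a^\top\beta$ is within $3.53$ posterior standard deviations of its own expectation.*

Proof: See Appendix 7.

The statistic $\Lambda^B_y$ involves only the marginal posterior of $A\beta$, so it can be estimated from the output of the Gibbs sampler. Efron (2015) uses that output to obtain a delta-method standard error, whereas (b) and (c) are finite-sample guarantees. With the hyperparameters fixed, Propositions 2.1 and 4.1 settle the frequentist status of the Bayesian standard error. Up to a universal factor it is valid for the posterior mean, and no such factor exists for the posterior mode.

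## 5 Extensions

### 5.1 Tuning Parameters

Let $\{h_\lambda:\lambda\in L\}$ be a family of convex penalties, with estimators $\hat\beta_\lambda$ and standard errors $\hat s_\lambda$. If $L$ is finite, using level $\alpha/|L|$ in (5) covers all the $AE\hat\beta_\lambda$ simultaneously. One may also want the variability of the tuned procedure as a whole.

Let $\tilde\theta(y)$ be any square-integrable statistic that lies between the infimum and the supremum of $a^\top\hat\beta_\lambda(y)$ over $L$. This includes cross-validation and marginal likelihood tuning. By Proposition 4.1(a) it also includes hierarchical posterior means, with $\lambda$ standing for all the hyperparameters. Put

$$\hat s_L=\sup_{\lambda\in L}\hat s_\lambda,\qquad R_L=\sup_{\lambda\in L}|a^\top\hat\beta_\lambda-\tilde\theta|,$$

and assume that these are measurable.

**Proposition 5.1.** *Under (1), with probability at least $1-\alpha$,*

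$$\big\{\mathrm{Var}\,\tilde\theta+(\tilde\theta-E\tilde\theta)^2\big\}^{1/2}\le R_L+\{4+2\log(1/\alpha)\}\hat s_L.$$

Proof: See Appendix 6.

The number of candidate penalties does not enter. The bound is informative when the estimate is fairly stable over $L$.

### 5.2 Unknown Variance

An upper confidence bound for $\sigma$ can be substituted in (5). If $\operatorname{rank}X<n$, the least squares residuals supply one. The next bound does not need this condition. Let $r=y-X\hat\beta$ and $\nu=\sum_i\partial r_i/\partial y_i$. For the lasso, $\nu$ is $n$ minus the rank of the selected columns (Tibshirani and Taylor 2012).

**Proposition 5.2.** *Assume (1) with $V=\sigma^2I$. Fix $u>0$ and $0<\gamma<1$, let $G=2\nu\log(1+u)-2\log(1/\gamma)$, and put*

$$\hat\sigma=\frac{u\|r\|}{(\chi^2_{n,\gamma}+G)^{1/2}-(\chi^2_{n,\gamma})^{1/2}}$$

*if $G>0$, with $\hat\sigma=\infty$ otherwise. Then $P(\sigma\le\hat\sigma)\ge1-2\gamma$. Hence (5), with $\hat\sigma$ in place of $\sigma$, has level at least $1-\alpha-2\gamma$.*

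Proof: See Appendix 8.

If $u=n^{-1/4}$, $\gamma=1/n$ and $\nu/n$ stays away from zero, then $\hat\sigma^2=\{1+o(1)\}n\|r\|^2/\nu^2$, which is the generalized cross-validation score. Bellec and Zhang (2021) control related quantities through a second-order Stein formula.

### 5.3 Nonnormal Errors

The bound on the mean of $\Lambda_y(\bar\theta)$ needs only a weak form of concentration.

**Proposition 5.3.** *Replace (1) by the assumption that $\mathrm{Var}\,g(y)\le\sigma^2$ for every 1-Lipschitz function $g$. Then, for all $X$, $h$ and $A$ as in Theorem 3.1 and all $t>0$,*

$$E\Lambda_y(\bar\theta)\le k,\qquad P\{\Lambda_y(\bar\theta)^{1/2}\ge\sqrt k+t\}\le\frac1{1+t^2}.$$

Proof: See Appendix 9.

By the Kannan–Lovász–Simonovits inequality (Bizeul *et al.* 2026), the assumption holds for every log-concave error vector, with $\sigma^2$ a universal multiple of the largest eigenvalue of its covariance matrix.

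Independence and boundedness of the errors do not suffice. Take an odd number of independent fair signs $y_i$, and let $S_y=\sum_i\{(y_i-\theta-b_i)^2+|b_i|\}$. By symmetry $\bar\theta=0$. The profile of $S_y$ on $|\theta|\le1/2$ is $3n/4-\theta\sum y_i$, so $\sigma^2\Lambda_y(0)\ge|\sum y_i|/2$, which is of order $\sqrt n$.

## 6 Discussion

Curvature formulas examine the penalized criterion at its minimum, where the lasso criterion has corners. The profile examines it up to a fixed height above the minimum. Theorem 3.1 shows that, for a convex penalty, this accounts for all the variability due to selection, with almost exactly the classical calibration. Convexity cannot be dropped. For hard thresholding, with $X=V=\sigma=1$, $h=\lambda^21\{\beta\ne0\}$ and $\eta=\lambda$, the statistic $\Lambda_y(\bar\theta)$ grows like $\lambda^2/4$.

The regions concern $E\hat\beta$. To turn them into confidence regions for a true coefficient vector one must add a bound on the bias. When $p>n$ that requires further assumptions, since $\beta$ is not identified. Our results separate the two tasks, and show that the sampling error can be handled without assumptions on the design or the signal.

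Two questions remain open. We have not obtained a sharp calibration when the tuning parameters are estimated or integrated out, since Proposition 5.1 is considerably more conservative than Theorem 3.1. We have also not treated binary responses. There the results of Sur *et al.* (2019) for logistic regression indicate that the chi-square bound will need modification.

## Appendix

Except in Appendix 8, we rescale so that $\sigma=1$. The letter $Z$ denotes a standard normal vector, $W$ a standard normal variable and $\Phi$ the distribution function of $W$.

### 1. Basic Identities

If $\hat\beta$ minimizes $S_y$, it also minimizes the convex function $S_y(\beta)-\|X(\beta-\hat\beta)\|^2$, because the subtracted term has zero gradient at $\hat\beta$. Hence

$$S_y(\beta)-M(y)\ge\|X(\beta-\hat\beta)\|^2. \tag{7}$$

By assumption a minimizer exists at $y=0$, and convexity gives $S_0(\beta)\ge c_1\|\beta\|-c_2$ with $c_1>0$. Applying (7) at $y=0$ gives

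$$2y^\top X\{\beta-\hat\beta(0)\}\le2\|y\|^2+\{S_0(\beta)-M(0)\}/2,$$

and therefore $S_y(\beta)\ge S_0(\beta)/2-C(1+\|y\|^2)$. It follows that minimizers exist for all $y$ and that $\|\hat\beta(y)\|=O(1+\|y\|^2)$. Also, the sublevel sets of $S_y$ are bounded, locally uniformly in $y$.

The function $M$ is convex, as a partial minimum of a jointly convex function. The function $\|y\|^2-M(y)$ is also convex, as a maximum of affine functions. With $r(y)=y-X\hat\beta(y)$, we have

$$M(y)\le S_y\{\hat\beta(y^*)\}=M(y^*)+2r(y^*)^\top(y-y^*)+\|y-y^*\|^2. \tag{8}$$

A convex function touched from above by a smooth function is differentiable at the point of contact, so $\nabla M=2r$. The two convexity properties then show that $r$ is 1-Lipschitz, and that almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. Combining (8) with the convexity of $M$ gives

$$S_y\{\hat\beta(y^*)\}\le M(y)+\|y-y^*\|^2. \tag{9}$$

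Finally, $h(\hat\beta)=M-\|r\|^2=O(1+\|y\|^2)$, and the bound on sublevel sets makes $\Lambda_y(\theta)$ jointly lower semicontinuous in $(y,\theta)$.

### 2. Localization

**Lemma A.1.** *Let $y\sim N_n(\eta,V)$ with $V\preceq I$, let $f:\mathbb R^n\to\mathbb R^k$ be Borel with $E\|f(y)\|<\infty$, and let $\epsilon>0$. There are a random vector $m$ and a random $n\times k$ matrix $B$ of operator norm at most one such that, for $Z\sim N_k(0,I)$ independent of $(m,B)$,*

$$m+BZ\sim N_n(\eta,V),\qquad E\big\|E\{f(m+BZ)\mid m,B\}-Ef(y)\big\|<\epsilon.$$

*Proof.* Changing $f$ by $\epsilon'$ in $L^1$ changes the last expectation by at most $2\epsilon'$. We may therefore assume that $f$ is continuous, $\|f\|\le C$ and $Ef(y)=0$.

For the moment take $B$ to be $n\times n$ and $Z\sim N_n(0,I)$. Let $\mathcal P$ be the set of laws of pairs $(m,B)$ with $\|B\|_{\rm op}\le1$ and $m+BZ\sim N_n(\eta,V)$. It contains the point mass at $(\eta,V^{1/2})$ and is weakly closed. It is tight because $E\|m\|^2\le E\|y\|^2$, so it is compact. For $\tau>0$ define the bounded continuous functions

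$$u(m,B)=E_Zf(m+BZ),\qquad J(m,B)=\|u(m,B)\|^2+\tau\operatorname{tr}(BB^\top).$$

Choose $P\in\mathcal P$ minimizing $E_PJ$. Comparison with the point mass gives $E_P\|u\|^2\le\tau n$.

We claim that $\operatorname{rank}B\le k$ on the support of $P$. Suppose that a support point $(m,B)$ has larger rank. The $k\times n$ matrix $E\{f(m+BZ)Z^\top\}$ has a kernel of dimension at least $n-k$, which exceeds $\dim\ker B$. So there is a unit vector $w$ with

$$Bw\ne0,\qquad E\{f(m+BZ)\,w^\top Z\}=0.$$

For $0<s<1$ and an independent $W$, split $(m,B)$ into

$$\tilde m=m+sWBw,\qquad\tilde B=B(I-s^2ww^\top)^{1/2}.$$

Then $\tilde m+\tilde BZ$ has the same law as $m+BZ$, and $\|\tilde B\|_{\rm op}\le1$. The trace term falls by $\tau s^2\|Bw\|^2$.

Expand $E\{f(m+BZ)\mid w^\top Z=x\}=\sum_jc_jH_j(x)$ in orthonormal Hermite polynomials. Here $c_0=u(m,B)$, $c_1=0$ and $\sum\|c_j\|^2\le C^2$. By Mehler's formula, $u(\tilde m,\tilde B)=\sum_js^jc_jH_j(W)$. Therefore

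$$E_WJ(\tilde m,\tilde B)-J(m,B)\le C^2s^4-\tau s^2\|Bw\|^2,$$

which is negative for small $s$.

With $w$ and $s$ fixed, the left side is continuous in $(m,B)$. It is thus negative on a neighborhood, which has positive $P$-measure. Performing the split on that neighborhood only gives a member of $\mathcal P$ with a smaller value of $EJ$. This contradiction proves the claim.

Now replace $B$, measurably, by an $n\times k$ matrix with the same $BB^\top$, and take $\tau<\epsilon^2/n$. ∎

### 3. Comparison with the Chi-Square Distribution

We use four known facts about $Z\sim N_k(0,I)$. In them $K,K_0,K_1$ are convex sets of positive probability, and $\Psi(K)=\Phi^{-1}\{P(Z\in K)\}$.

- *Hargé (2004).* If $g$ is convex and $b=E(Z\mid Z\in K)$, then $E\{g(Z-b)\mid Z\in K\}\le Eg(Z)$.
- *Anderson (1955).* If $g\ge0$ is even and has convex superlevel sets, then $Eg(Z-b)\le Eg(Z)$ for all $b$.
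- *Ehrhard (1983).* For $0\le s\le1$, $\Psi\{(1-s)K_0+sK_1\}\ge(1-s)\Psi(K_0)+s\Psi(K_1)$.
- *Gaussian isoperimetry (Borell 1975).* Replacing $K$ by its $t$-neighborhood increases $\Psi$ by at least $t$.

Define $q:\mathbb R\to(0,\infty)$ by $P\{\chi^2_k\le q(x)\}=\Phi(x)$.

**Lemma A.2.** *For every $k\ge1$, $q''\le2$.*

*Proof.* Isoperimetry, applied to balls, shows that $\sqrt q$ is 1-Lipschitz. Thus $q'^2\le4q$ and $q(x)\le(|x|+C)^2$. Put $w=q'/q>0$, $v=q''/q'$ and $g=v-w=w'/w$. Logarithmic differentiation of $e^{-x^2/2}\propto q^{k/2-1}e^{-q/2}q'$ gives $v=q'/2-(k/2-1)w-x$. Differentiating again, we obtain

$$g'=\frac{qw^2}2-1+\frac{(q-k)wg}2,\qquad\frac{q'''}{q'}=\frac{q''}2-1+v^2-\Big(\frac k2-1\Big)wg. \tag{10}$$

We first show that $g\le0$. Otherwise, let $(x_0,x_1)$ be a maximal interval on which $g>0$. Both $w$ and $qw^2$ increase strictly on it.

- If $x_1=\infty$, then $q$ grows exponentially, contrary to the quadratic bound.
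- If $x_0=-\infty$, then $w$ is bounded near $-\infty$. This gives $\Phi(x)\ge c\,q(x)^{k/2}\ge c'e^{-C|x|}$ there, which is false.
- If both endpoints are finite, then $g$ vanishes at them and $g'(x_0)\ge0\ge g'(x_1)$. By (10), $qw^2$ is at least 2 at $x_0$ and at most 2 at $x_1$, contrary to its strict increase.

Hence $g\le0$.

Next, $q'''>0$ wherever $q''>2$. For $k\ge2$ this follows from (10) and $g\le0$. For $k=1$, the last two terms in (10) sum to $(v-w/2)(v+w)$, which is positive because $v>2/q'\ge q'/(2q)=w/2$. So if $q''$ ever exceeded 2, it would increase from that point on. This contradicts $q(x)\le(|x|+C)^2$. ∎

**Lemma A.3.** *Let $D:\mathbb R^k\to\mathbb R$ be differentiable. Suppose that $D$ and $\|z\|^2-D(z)$ are convex, that $E\nabla D(Z)=0$, and that $ED(Z)\le k$. Then, for all real $c$ and $0<\alpha<1/2$,*

$$E\{D(Z)-c\}_+\le E(\chi^2_k-c)_+,\qquad P\{D(Z)>\chi^2_{k,\alpha}+\delta_\alpha\}\le\alpha.$$

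*Proof.* Adding a nonnegative constant to $D$, we may assume that $ED(Z)=k$. As the means then agree, the first inequality is equivalent to $E\{c-D(Z)\}_+\le E(c-\|Z\|^2)_+$.

Let $K=\{D<c\}$. This set is open and convex, and we may assume that it is nonempty. Put $b=E(Z\mid Z\in K)$ and $R(z)=\|z\|^2-D(z)$. Convexity of $D$ and $E\nabla D(Z)=0$ give $ED(Z+b)\ge k$. Hargé's inequality for $R(\cdot+b)$ therefore gives

$$E\{R(Z)\mid Z\in K\}\le ER(Z+b)=k+\|b\|^2-ED(Z+b)\le\|b\|^2.$$

It follows that

$$E\{D(Z)\mid Z\in K\}\ge E(\|Z\|^2\mid Z\in K)-\|b\|^2=E(\|Z-b\|^2\mid Z\in K).$$

Using Anderson's inequality in the last step,

$$E\{c-D(Z)\}_+\le E\{(c-\|Z-b\|^2)1_K(Z)\}\le E(c-\|Z-b\|^2)_+\le E(c-\|Z\|^2)_+.$$

For the second inequality, let $q_D(x)$ be the least $c$ with $P\{D(Z)\le c\}\ge\Phi(x)$, so that $q_D(W)$ has the law of $D(Z)$. Since

$$(1-s)\{D\le c_0\}+s\{D\le c_1\}\subset\{D\le(1-s)c_0+sc_1\},$$

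Ehrhard's inequality shows that $q_D$ is convex. Write $t=t_\alpha$. By Jensen's inequality and the first part,

$$q_D(z_\alpha)\le E\{q_D(W)\mid W>t\}\le q(t)+\frac{E\{D(Z)-q(t)\}_+}{P(W>t)}\le E\{q(W)\mid W>t\}.$$

Lemma A.2 gives $q(W)\le q(z_\alpha)+q'(z_\alpha)(W-z_\alpha)+(W-z_\alpha)^2$. Taking the conditional expectation, we conclude that $q_D(z_\alpha)\le\chi^2_{k,\alpha}+\delta_\alpha$. ∎

### 4. Proof of Theorem 3.1

The growth bound of Appendix 1 shows that $\bar\theta$ exists. Apply Lemma A.1 with $f=A\hat\beta$, and write $y=m+BZ$. Condition on $(m,B)$, so that expectations are for now over $Z$ alone. Define

$$b=E\hat\beta(m+BZ),\qquad D(z)=S_{m+Bz}(b)-M(m+Bz).$$

Jensen's inequality gives $h(b)\le Eh(\hat\beta)<\infty$, and by definition $\Lambda_y(Ab)\le D(Z)$. We check the hypotheses of Lemma A.3.

Up to affine functions of $z$, and with $y=m+Bz$, the functions $D(z)$ and $\|z\|^2-D(z)$ equal

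$$\|y\|^2-M(y)\qquad\text{and}\qquad\|z\|^2-\|Bz\|^2+M(y).$$

Both are convex, by Appendix 1 and $\|B\|_{\rm op}\le1$. Next, $\nabla D(z)=2B^\top X\{\hat\beta(y)-b\}$, which has mean zero. Finally, $E(y-X\hat\beta)=m-Xb$, so two applications of Jensen's inequality give

$$ED(Z)\le E\|y-Xb\|^2-E\|y-X\hat\beta\|^2\le\|m-Xb\|^2+\operatorname{tr}(B^\top B)-\|m-Xb\|^2\le k.$$

Apply Lemma A.3 and average over $(m,B)$. With $\theta_\epsilon=Ab$, this yields

$$E\{\Lambda_y(\theta_\epsilon)-c\}_+\le E(\chi^2_k-c)_+,\qquad P\{\Lambda_y(\theta_\epsilon)>\chi^2_{k,\alpha}+\delta_\alpha\}\le\alpha.$$

Here $y$ has the law (1) and $E\|\theta_\epsilon-\bar\theta\|<\epsilon$. Thus $(y,\theta_\epsilon)$ converges in distribution to $(y,\bar\theta)$ as $\epsilon\to0$. Both integrands are nonnegative and lower semicontinuous in $(y,\theta)$, so by the portmanteau theorem both bounds hold at $\bar\theta$.

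The second bound is (b). The first gives (a), since a nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(x-c)_+$. ∎

### 5. Proof of Proposition 2.1

(a) Take $n=p=X=1$, $h=\lambda|\beta|$ and $\eta=\lambda/2$, and let $\lambda\to\infty$. Then $E\hat\beta\to(2\pi)^{-1/2}$ and $P(\hat\beta=0)\to1/2$. On the event $\hat\beta=0$, the sandwich standard error is zero and the bootstrap standard error tends to zero.

(b) Take $n=2$, $p>16c^2+1$, $h=2\|\beta\|_1$ and $\eta=(\ell,0)^\top$. For small $t>0$, let $X_1=(\cos t,\sin t)^\top$ and $X_j=(\cos t,-\sin t)^\top$ for $j\ge2$. We let $t\to0$ and then $\ell\to\infty$.

Fix $y$ with $y_1>1$ and $y_2>0$. The vector $(X_1^\top y-1,0,\dots,0)$ has a residual $r$ with $X_1^\top r=1$ and, for small $t$, $X_j^\top r=1-2r_2\sin t\in(-1,1)$ for $j\ge2$. It is therefore the unique lasso solution. If $y_2<0$, the symmetric argument gives $\hat\beta_1=0$. Since $2\|\hat\beta\|_1\le\|y\|^2$, dominated convergence gives $E\hat\beta_1/\ell\to1/2$. Hence $|\hat\beta_1-E\hat\beta_1|/\ell\to1/2$ in probability.

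The posterior standard deviation $s$ is continuous at $t=0$, where the posterior density is proportional to $\exp\{-(y_1-\sum\beta_j)^2/2-\|\beta\|_1\}$. By exchangeability, $s^2\le E(\|\beta\|_1^2\mid y)/p$. Integrating near $(y_1,0,\dots,0)$ shows that the normalizing constant is at least $c_pe^{-y_1}$. So the region $\|\beta\|_1>2y_1$ contributes $o(1)$ to this expectation as $y_1\to\infty$. Therefore $cs/\ell\le2c/\sqrt p+o_P(1)$, and $2c/\sqrt p<1/2$. ∎

### 6. Proofs of Propositions 5.1 and 3.2

*Proposition 5.1.* By (9) and convexity along the segment from $\hat\beta_\lambda(y)$ to $\hat\beta_\lambda(y^*)$,

$$|a^\top\hat\beta_\lambda(y^*)-a^\top\hat\beta_\lambda(y)|\le\hat s_\lambda(y)\max(1,\|y-y^*\|^2).$$

Consequently $|\tilde\theta(y^*)-\tilde\theta(y)|\le R_L(y)+\hat s_L(y)\max(1,\|y-y^*\|^2)$.

Apply Lemma A.1 with $k=2$ and $f=(\tilde\theta,\tilde\theta^2)$. Put $y=m+BZ$ and $y^*=m+BZ^*$, where $Z^*$ is an independent copy of $Z$. Then $\|y-y^*\|\le\|Z-Z^*\|$, and

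$$1+E(\|Z-Z^*\|^4\mid Z)=\|Z\|^4+8\|Z\|^2+9\le(4+\|Z\|^2)^2.$$

Minkowski's inequality gives

$$E\big[\{\tilde\theta(y^*)-\tilde\theta(y)\}^2\mid m,B,Z\big]^{1/2}\le R_L(y)+(4+\|Z\|^2)\hat s_L(y).$$

As $\epsilon\to0$, the first two conditional moments of $\tilde\theta(y^*)$ converge in probability to the unconditional ones. The left side therefore differs by $o_P(1)$ from $[\mathrm{Var}\,\tilde\theta+\{\tilde\theta(y)-E\tilde\theta\}^2]^{1/2}$. The law of $y$ does not depend on $\epsilon$, and $P\{\|Z\|^2>2\log(1/\alpha)\}=\alpha$, so the result follows. ∎

*Proposition 3.2.* Part (a) is Proposition 5.1 with a single penalty. For the other parts, let $S_y(\hat\beta+d)\le M(y)+1$. By (7), $\|Xd\|\le1$, which gives (b).

For (c), the vector $g=2X^\top(y-X\hat\beta)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. For $j\notin T$ we have $|g_j|\le1/2$ and $\hat\beta_j=0$. Hence

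$$1\ge\|Xd\|^2+\lambda\sum_j\big(|\hat\beta_j+d_j|-|\hat\beta_j|-g_jd_j\big)\ge\|Xd\|^2+\frac\lambda2\|d_{T^c}\|_1.$$

So $\|d_{T^c}\|_1\le2/\lambda$ and $\|X_Td_T\|\le1+2\sqrt n/\lambda$. The Cauchy–Schwarz inequality completes the proof. ∎

### 7. Proof of Proposition 4.1

(a) Rescale so that $\sigma_0=1$, and let

$$N(y,v)=\log\int\exp\{v^\top\beta-\|y-X\beta\|^2/2\}\,\pi(\beta)\,d\beta,$$

where $\pi$ is the prior density. Marginals of log-concave functions are log-concave (Prékopa 1973), so $N(\cdot,v)$ is either finite and concave or identically $+\infty$. Hence

$$h(b)=2\sup_v\{v^\top b-N(Xb,v)\}$$

is convex and lower semicontinuous. Expanding the square shows that

$$N(Xb,v)=N\{y,\,v+X^\top(Xb-y)\}+(\|y\|^2-\|Xb\|^2)/2.$$

With $K_y(v)=\log E(e^{v^\top\beta}\mid y)$, substitution gives

$$\|y-Xb\|^2+h(b)=2\sup_v\{v^\top b-K_y(v)\}-2N(y,0). \tag{11}$$

The posterior is log-concave, so $K_y$ is finite and smooth near zero. The supremum in (11) is therefore nonnegative, tends to infinity with $\|b\|$, and vanishes exactly at the posterior mean $\nabla K_y(0)$.

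(b) Restricting the supremum in (11) to $v=A^\top w$ shows that $0\le\Lambda^B_y\le\Lambda_y$.

(c) Let $K$ be the cumulant generating function of the standardized posterior of $a^\top\beta$. Its domain is an open interval, and $K$ diverges at any finite endpoint. A log-concave variable has skewness at most 2 in absolute value (Bubeck and Eldan 2019). Applied to the exponential tilts, this gives $|K'''|\le2(K'')^{3/2}$.

It follows that $K''(w)\le(1-|w|)^{-2}$ and $K(w)\le-|w|-\log(1-|w|)$ for $|w|<1$. Thus $\Lambda^B_y(\theta)\ge2\{x-\log(1+x)\}$ when $\theta$ is $x$ posterior standard deviations from the posterior mean. At $x=3.53$ this exceeds $4.03$, which is larger than $\chi^2_{1,0.05}+\delta_{0.05}$. ∎

### 8. Proof of Proposition 5.2

Write $e=y-\eta$, and let $J$ be the Jacobian of $r$. By Appendix 1, the map $y\mapsto y+ur(y)$ is Lipschitz, and it is injective because it is the gradient of a strictly convex function. The change of variables formula gives

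$$E\Big[\det(I+uJ)\exp\Big\{\frac{\|e\|^2-\|e+ur\|^2}{2\sigma^2}\Big\}\Big]\le1.$$

The eigenvalues of $J$ lie in $[0,1]$ and sum to $\nu$, so $\det(I+uJ)\ge(1+u)^\nu$. By Markov's inequality, $\|e+ur\|^2\ge\|e\|^2+\sigma^2G$ with probability at least $1-\gamma$. Also $\|e\|^2\le\sigma^2\chi^2_{n,\gamma}$ with probability $1-\gamma$.

When both events occur and $G>0$,

$$u\|r\|\ge(\|e\|^2+\sigma^2G)^{1/2}-\|e\|\ge\sigma\big\{(\chi^2_{n,\gamma}+G)^{1/2}-(\chi^2_{n,\gamma})^{1/2}\big\},$$

because the middle expression decreases in $\|e\|$. This says that $\sigma\le\hat\sigma$. The region (5) increases with $\sigma$, which gives the last assertion. ∎

### 9. Proof of Proposition 5.3

The assumption gives $E\|y\|^2<\infty$, so $\bar\theta$ exists. For a closed convex set $C$ that meets $\{h<\infty\}$, put $d_C(y)=\{\min_CS_y-M(y)\}^{1/2}$, and let $\hat\beta_C$ be a minimizer over $C$. The restriction of $h$ to $C$ is again a convex penalty, so $\nabla d_C^2=2X(\hat\beta-\hat\beta_C)$. By (7) this has norm at most $2d_C$. Hence $d_C$ is 1-Lipschitz.

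*One constraint.* Let $A=a^\top$ and $I=\{a^\top\beta:h(\beta)<\infty\}$. We claim that $\inf_\theta E\Lambda_y(\theta)\le1$. This is trivial if $I$ is a point. Otherwise, for $\theta$ in the interior of $I$, let

$$T_\theta=d_{\{a^\top\beta\le\theta\}}-d_{\{a^\top\beta\ge\theta\}}.$$

At each $y$ at most one term is nonzero, so $T_\theta$ is 1-Lipschitz. By convexity, $T_\theta^2=\Lambda_y(\theta)$.

The square of each term is finite, convex and monotone in $\theta$, so $ET_\theta$ is continuous. The second term decreases to zero as $\theta\downarrow\inf I$, as one sees by moving slightly from $\hat\beta$ toward a point of finite penalty with $a^\top\beta>\inf I$. Likewise the first term decreases to zero as $\theta\uparrow\sup I$. Hence $\inf_\theta|ET_\theta|=0$, and $\mathrm{Var}\,T_\theta\le1$ proves the claim.

*Several constraints.* Apply the claim to the rows of $A$ in turn, each time restricting $h$ to the hyperplane just chosen. This gives, for every convex penalty,

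$$\inf_\theta E\min_{A\beta=\theta}S_y(\beta)\le EM(y)+k. \tag{12}$$

*The center.* Put $F(\theta)=E\Lambda_y(\theta)$. This function is nonnegative and convex. It is lower semicontinuous by Fatou's lemma, and finite somewhere by (12).

Fix $w\in\mathbb R^k$, and apply (12) to the convex penalty $h(\beta)+\epsilon\|\beta\|^2-w^\top A\beta$. The left side is at least $EM+\inf_\theta\{F(\theta)-w^\top\theta\}$. As $\epsilon\downarrow0$, the minimum on the right decreases to a limit that is at most $M(y)-w^\top A\hat\beta$. Monotone convergence gives

$$\inf_\theta\{F(\theta)+w^\top(\bar\theta-\theta)\}\le k.$$

By the Fenchel–Moreau theorem, the supremum of the left side over $w$ is $F(\bar\theta)$. Thus $E\Lambda_y(\bar\theta)\le k$.

Finally, $\Lambda_y(\bar\theta)^{1/2}=d_{\{A\beta=\bar\theta\}}(y)$ has mean at most $\sqrt k$ and variance at most one. Cantelli's inequality gives the tail bound. ∎
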